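# Nemirovski's inequality with the weak variance: a proof by Cauchy–Schwarz

Claude

*Autonomous unpublished manuscript*

**Abstract:** Massart and Rossignol proved that a sum $S_n$ of independent centered random vectors in a $d$-dimensional Banach space satisfies $\mathbb E\|S_n\|^2\le 1154\,dv$, where $v$ is the weak variance of the summands. We obtain this bound, with the optimal constant $1$ in place of $1154$, from an orthonormal expansion and one use of the Cauchy–Schwarz inequality. The proof is a matrix-free form of a classical comparison of strong and weak second moments. By a separate argument, we show that their bound $2(1+\ln(2d))v$ for independent symmetric vectors in $\ell^\infty(\mathbb R^d)$ holds for all independent centered vectors.

**Keywords and phrases:** Nemirovski's inequality, weak variance, weak and strong moments, maximal inequalities.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent centered random vectors in a real Banach space $\mathbb B$ of finite dimension $d$, and let $S_n=X_1+\dots+X_n$. An inequality of Nemirovski's type is a bound

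$$\mathbb E\|S_n\|^2\le CV,\qquad V=\sum_{i=1}^n\mathbb E\|X_i\|^2, \tag{1.1}$$

in which $C$ depends only on $\mathbb B$. Dümbgen, van de Geer, Veraar and Wellner [2] deduced from John's theorem that $C=d$ is always admissible. For $\ell^\infty(\mathbb R^d)$, they placed the best constant asymptotically between $2\ln d$ and $2e\ln d$.

Massart and Rossignol [7] replaced $V$ by the *weak variance* $v$. We define it together with a still smaller quantity:

$$v=\mathbb E\sup_{\|t\|\le1}\sum_{i=1}^n\langle t,X_i\rangle^2,\qquad \sigma^2=\sup_{\|t\|\le1}\mathbb E\langle t,S_n\rangle^2,$$

where $t$ ranges over the dual space. We assume throughout that $v<\infty$, since a bound in terms of $v$ is trivial otherwise. Then $\mathbb E\|X_i\|^2\le v$ is finite for each $i$. The variables $\langle t,X_i\rangle$ are centered and uncorrelated, so

$$\sigma^2=\sup_{\|t\|\le1}\mathbb E\sum_{i=1}^n\langle t,X_i\rangle^2\le v\le V. \tag{1.2}$$

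The main theorem of [7], Theorem 4.1 there, asserts that $\mathbb E\|S_n\|^2\le1154\,dv$. Its proof combines the Efron–Stein inequality, symmetrization, Hoeffding's inequality, a covering number estimate and chaining. The purpose of this note is to prove it with constant $1$ and with none of these tools.

The underlying principle is not new. The bound $\mathbb E\|S_n\|^2\le d\sigma^2$ is the probabilistic form of the fact that the identity of $\mathbb B$ has $2$-summing norm at most $\sqrt d$. This goes back to Garling and Gordon [5] and has a short operator proof usually credited to Kwapień; see also [4, Theorem 16.12.3].

The shortest earlier route to the theorem that we know is to combine (1.2) with the proof of Latała and Nayar [6, Proposition 6(a)]. They reduce to a vector with invertible covariance matrix, enlarge the dual ball to an ellipsoid, and compute the resulting supremum with the square root of the covariance and its inverse. We keep their idea of normalizing by the law of the vector, but carry it out by choosing an orthonormal basis in $\mathbb L_2$. This device is also classical, for instance from the usual proof of Grothendieck's theorem on subspaces of bounded functions [8, Theorem 5.2]. It removes the preliminary reduction, the matrix square root and the inversion, and the final trace computation becomes a count of basis elements. The saving over [7] is large. The saving over [6] is modest, and consists of fewer steps rather than a different principle.

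The second case treated in [7] is $\ell^\infty(\mathbb R^d)$. There the constant in front of $v$ is $2(1+\ln(2d))$ for symmetric summands and $2(1+4\ln(2d))$ for centered ones. As noted in [7], the constants $2\ln(2d)$ and $8\ln(2d)$, respectively, are implicit in [2]. We prove both inequalities of [7] at once by showing that the first needs no symmetry. To do so, we replace symmetrization and Hoeffding's inequality by an inequality of Delyon [1]. Here the gain is in the constant rather than in length: it closes the asymptotic gap of a factor $e$ left in [2]. We have not found this consequence in the literature.

Section 2 contains the whole proof of the main theorem and uses nothing that comes after it. Section 3 states two tools, which are applied to $\ell^\infty(\mathbb R^d)$ in Section 4 and proved in the appendix. Section 5 comments on $\ell^p(\mathbb R^d)$.

## 2. Banach spaces of dimension $d$

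**Theorem 2.1.** *If $X_1,\dots,X_n$ are independent centered random vectors in a Banach space $\mathbb B$ of dimension $d$, then*

$$\mathbb E\|S_n\|^2\le d\sigma^2\le dv.$$

*Proof.* The $d$ coordinates of $S_n$ in a basis of $\mathbb B$ span a subspace of $\mathbb L_2(\mathbb P)$. Let $\xi_1,\dots,\xi_r$ be an orthonormal basis of this subspace. Then $r\le d$, and $S_n=\sum_k\xi_ka_k$ almost surely for some nonrandom $a_k\in\mathbb B$. By orthonormality, $\sum_k\langle t,a_k\rangle^2=\mathbb E\langle t,S_n\rangle^2\le\sigma^2$ whenever $\|t\|\le1$. Hence, by the Cauchy–Schwarz inequality, almost surely

$$\|S_n\|^2=\sup_{\|t\|\le1}\Big(\sum_{k=1}^r\xi_k\langle t,a_k\rangle\Big)^2\le\sigma^2\sum_{k=1}^r\xi_k^2 .$$

The right-hand side has expectation $r\sigma^2\le d\sigma^2$, and $\sigma^2\le v$ by (1.2). □

The constant is optimal for every $d$. Let $b_1,\dots,b_d$ be the standard basis of $\mathbb R^d$, let $\varepsilon_1,\dots,\varepsilon_d$ be independent uniform signs, and take

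$$n=d,\qquad X_i=\varepsilon_ib_i. \tag{2.1}$$

For the Euclidean norm, $\|S_n\|^2=d$ and $v=1$.

Independence entered only through (1.2), so pairwise independence is enough. Since $v\le V$, the theorem also gives (1.1) with $C=d$, without John's theorem.

## 3. Two tools for the maximum norm

To pass from $d$ to $\ln d$ we use two known inequalities. The first, due to Delyon [1], requires neither symmetry nor boundedness.

**Lemma 3.1** (Delyon's inequality)**.** *If $Y_1,\dots,Y_n$ are independent, centered, square-integrable real random variables, then*

$$\mathbb E\exp\Big(\sum_{i=1}^nY_i-\frac16\sum_{i=1}^nY_i^2\Big)\le\exp\Big(\frac13\sum_{i=1}^n\mathbb EY_i^2\Big).$$

The second comes from [3] and [9].

**Lemma 3.2** (Efron–Stein inequality)**.** *Let $X=(X_1,\dots,X_n)$ have independent components, let $X'$ be an independent copy of $X$, and let $Z=f(X)$ be square-integrable. Write $Z_i'$ for the value of $f$ when $X_i$ is replaced by $X_i'$. Then*

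$$\operatorname{Var}Z\le\sum_{i=1}^n\mathbb E(Z-Z_i')_+^2.$$

## 4. The space $\ell^\infty(\mathbb R^d)$

### 4.1. Removing the symmetry assumption

**Theorem 4.1.** *If $X_1,\dots,X_n$ are independent centered random vectors in $\ell^\infty(\mathbb R^d)$, then*

$$\mathbb E\|S_n\|_\infty^2\le2\big(1+\ln(2d)\big)v.$$

*Proof.* The set $T=\{\pm b_1,\dots,\pm b_d\}$ lies in the dual unit ball. Put

$$Z=\|S_n\|_\infty=\max_{t\in T}\langle t,S_n\rangle,\qquad Q=\max_{t\in T}\sum_{i=1}^n\langle t,X_i\rangle^2,$$

so that $\mathbb EQ\le v$. For every $\lambda>0$,

$$\exp\Big(\lambda Z-\frac{\lambda^2}6Q\Big)\le\sum_{t\in T}\exp\Big(\lambda\langle t,S_n\rangle-\frac{\lambda^2}6\sum_{i=1}^n\langle t,X_i\rangle^2\Big).$$

By (1.2) and Lemma 3.1 with $Y_i=\lambda\langle t,X_i\rangle$, each of the $2d$ terms on the right has expectation at most $e^{\lambda^2v/3}$. Jensen's inequality therefore gives

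$$\lambda\,\mathbb EZ\le\ln(2d)+\frac{\lambda^2v}3+\frac{\lambda^2\,\mathbb EQ}6\le\ln(2d)+\frac{\lambda^2v}2.$$

Dividing by $\lambda$ and taking the infimum over $\lambda>0$, we get

$$(\mathbb EZ)^2\le2v\ln(2d). \tag{4.1}$$

For the variance we follow the argument of [7, Proposition 3.2]. Let $\tau$ be the first element of $T$, in some fixed order, with $\langle\tau,S_n\rangle=Z$. In the notation of Lemma 3.2,

$$Z_i'\ge\langle\tau,S_n-X_i+X_i'\rangle=Z-\langle\tau,X_i-X_i'\rangle.$$

Each $X_i'$ is centered and independent of $(X,\tau)$, so

$$\operatorname{Var}Z\le\sum_{i=1}^n\mathbb E\langle\tau,X_i-X_i'\rangle^2=\mathbb E\sum_{i=1}^n\langle\tau,X_i\rangle^2+\mathbb E\sum_{i=1}^n\langle\tau,X_i'\rangle^2\le2v.$$

Adding this to (4.1) completes the proof. □

### 4.2. The best constant in high dimension

Let $C(d)$ be the best constant in (1.1) for independent centered vectors in $\ell^\infty(\mathbb R^d)$, with $n$ arbitrary. Let $K(d)$ be the best constant when $V$ is replaced by $v$.

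**Corollary 4.2.** *Both $C(d)/(2\ln d)$ and $K(d)/(2\ln d)$ tend to $1$ as $d\to\infty$.*

*Proof.* By (1.2) and Theorem 4.1, $C(d)\le K(d)\le2(1+\ln(2d))$. Conversely, it is shown in [2, Example 1.2], using vectors uniform on $\{-1,1\}^d$, that $\liminf_{d\to\infty}C(d)/(2\ln d)\ge1$. □

## 5. Perspective

For $2\le p<\infty$, let $K(p,d)$ be the best constant in $\mathbb E\|S_n\|_p^2\le Kv$ for independent centered vectors in $\ell^p(\mathbb R^d)$. The results above give

$$d^{2/p}\le K(p,d)\le\min\big\{d,\ 2d^{2/p}(1+\ln(2d))\big\}.$$

The upper bound follows from Theorems 2.1 and 4.1, because $\|x\|_p^2\le d^{2/p}\|x\|_\infty^2$ and the dual ball of $\ell^p$ contains that of $\ell^\infty$. The lower bound comes from (2.1): there $\|S_n\|_p^2=d^{2/p}$, and $v=1$ because the dual ball contains $b_1$ and lies in the Euclidean ball. This example also shows that the factor $d^{1/p}$ in the second moment bound of [7, Section 6] should read $d^{2/p}$.

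Thus, for fixed $p$, using the weak variance costs a power of the dimension, whereas (1.1) holds with $C=p-1$ by [2, Theorem 2.2]. We do not determine the exact value of $K(p,d)$ for $p>2$.

## Appendix

*Proof of Lemma 3.1.* The polynomial $1+x+x^2/3$ is positive on $\mathbb R$. The function $g(x)=\ln(1+x+x^2/3)-x+x^2/6$ satisfies

$$g(0)=0,\qquad g'(x)=\frac{x^3}{9(1+x+x^2/3)}.$$

Hence $g\ge0$, that is, $e^{x-x^2/6}\le1+x+x^2/3$ for all real $x$. Since $Y_i$ is centered,

$$\mathbb Ee^{Y_i-Y_i^2/6}\le1+\tfrac13\mathbb EY_i^2\le e^{\mathbb EY_i^2/3}.$$

By independence, the product of these inequalities over $i$ is the claim. □

*Proof of Lemma 3.2.* Let $\mathbb E_i$ denote conditional expectation given $X_1,\dots,X_i$, and let $\mathbb E^{(i)}$ denote conditional expectation given $(X_k)_{k\ne i}$. The increments $\mathbb E_iZ-\mathbb E_{i-1}Z$ are orthogonal and sum to $Z-\mathbb EZ$. By independence they equal $\mathbb E_i(Z-\mathbb E^{(i)}Z)$, so Jensen's inequality gives

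$$\operatorname{Var}Z\le\sum_{i=1}^n\mathbb E(Z-\mathbb E^{(i)}Z)^2.$$

Given $(X_k)_{k\ne i}$, the variables $Z$ and $Z_i'$ are independent and identically distributed. The $i$-th term is therefore $\frac12\mathbb E(Z-Z_i')^2=\mathbb E(Z-Z_i')_+^2$. □
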